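\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\hb}{\hat\beta}

\title{\bf A Short Proof of the Consistency of Basis Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis voting estimates the effect of a confounded spatial exposure by the kernel mode of finitely many candidate estimators. Burman, Ogburn and Datta argue for its consistency under a plurality rule in three steps: locating the mode of a limiting kernel density, proving uniform convergence, and applying the argmax theorem. We replace these steps by one counting inequality. Once a single valid candidate is set aside, no cluster can match the vote for the true effect, so the mode must lie next to that candidate. The theorem as originally printed is too broad in both its kernels and its bandwidths. We prove it with the necessary corrections, for every Lipschitz kernel that admits a fixed bandwidth threshold depending on the number and separation of the candidates' limits. The same inequality covers the remaining kernels when the bandwidth shrinks, and gives a short derivation of the recent central limit theorem for the estimator.
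\end{abstract}

\section{Introduction}

A regression of a spatial outcome on a spatial exposure is biased when an unrecorded spatial variable influences both. The usual remedies for this \emph{spatial confounding} need the exposure to vary on a finer scale than the confounder \citep{paciorek}. \citet{bv} avoid that requirement through \emph{basis voting}. Each member of a spatial basis supplies a candidate estimate of the effect, and the final estimate maximizes a kernel density built from the candidates. The identifying assumption is the \emph{plurality rule} of the instrumental variable literature \citep{hartwig,guo}: more candidates converge to the true effect than to any other single value.

The main result of \citet[Theorem 1]{bv} asserts consistency for any Lipschitz kernel and any sufficiently small fixed bandwidth. Its proof first locates the exact mode of the limiting kernel density through a case analysis. It then establishes uniform convergence and invokes the argmax theorem \citep{vw}. \citet{sf} subsequently observed that a fixed bandwidth does not in general suffice for kernels such as the Gaussian. For shrinking bandwidths and twice differentiable kernels with rapidly decaying tails, they prove asymptotic normality through a sequence of lemmas on the maximizer. A later revision of \citet{bv} takes that conclusion as its Theorem 1. Below, ``the original theorem'' means the fixed-bandwidth statement.

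In this paper we obtain consistency from a single comparison of the sample criterion at two points, the estimate and the truth. The proof uses no limiting criterion, uniform convergence or argmax theorem. For compactly supported kernels, and for shrinking bandwidths, it needs no smoothness beyond continuity. Several ingredients have precedents. A kernel mode is a redescending M-estimator \citep{tyler}, and comparing a bounded criterion at the estimate and at the good data is the standard device in the breakdown analysis of such estimators \citep{huber}. \citet{hartford} use the fact that a short interval containing enough candidates must contain the valid ones. \citet{bv} split the limiting density into a nearest cluster and a tail. The step added here is to set one valid candidate aside before counting. This rules out the invalid clusters and locates the mode within the valid cluster at the same time.

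A second purpose is to settle the scope of the theorem. The original statement is false as printed, so we cannot prove it verbatim. Apart from the difficulty with the Gaussian kernel, its bandwidth threshold ignores the possibility that several invalid clusters merge. We keep its assumptions on the candidates, its plurality rule and its conclusion, and we show by counterexample that each correction to the kernel and bandwidth conditions is needed.

Section~\ref{sec:setup} gives the model and assumptions. Section~\ref{sec:mode} states the consistency theorem and the central limit theorem, Section~\ref{sec:nec} gives the counterexamples, and Section~\ref{sec:disc} concludes. Complete proofs follow in the supplement.

\section{Problem Setup and Assumptions}\label{sec:setup}

The outcome at a location $s$ is
\[
Y(s)=\beta X(s)+U(s)+\epsilon(s),
\]
with exposure $X$, unmeasured confounder $U$ and mean-zero noise $\epsilon$. The pair $(X,Y)$ is recorded at $n$ locations. Let $\alpha_x^{(k)}$ and $\alpha_u^{(k)}$ be the coefficients of $X$ and $U$ in an orthonormal basis $\phi_1,\phi_2,\dots$. Fix the number $d$ of basis functions in the analysis, and put
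\[
S=\{k\le d:\alpha_x^{(k)}\ne0\},\qquad
r_k=\alpha_u^{(k)}/\alpha_x^{(k)}\quad(k\in S),\qquad
O=\{k\in S:r_k=0\}.
\]
Indices in $O$ are \emph{valid}, and the other indices in $S$ are \emph{invalid}. Write $m=|S|$ and $p=|O|$.

\begin{assumption}[Plurality rule]\label{a:plur}
For every $\nu\neq0$, fewer than $p$ indices $k\in S$ have $r_k=\nu$. In particular, $p\ge1$.
\end{assumption}

\begin{assumption}[Candidate estimators]\label{a:cand}
For each $k\in S$, the candidate $\hb_{k,n}$ converges in probability to $\beta+r_k$. Equivalently,
\[
e_n:=\max_{k\in S}|\hb_{k,n}-\beta-r_k|\pto0.
\]
\end{assumption}

These are the assumptions of the original theorem, except that it imposes plurality for all $d\ge d_0$ and we need it only for the $d$ in use. The candidates may be arbitrarily dependent and may converge arbitrarily slowly. The spatial model enters the proofs only through these two assumptions.

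The bandwidth will be measured against the following quantity.

\begin{definition}\label{d:sep}
A number $\Delta>0$ is a \emph{separation} for the ratios if every $p$-element subset of $S$ other than $O$ contains indices $k,l$ with $|r_k-r_l|\ge\Delta$.
\end{definition}

If all indices are valid, every $\Delta>0$ is a separation. Otherwise, Assumption~\ref{a:plur} says that $O$ is the only $p$-element set on which the ratios are constant, so the smallest gap between distinct ratios is a separation. In this case $p\ge2$, and exchanging one member of $O$ for an invalid index shows that every separation satisfies
\begin{equation}\label{eq:delta}
\Delta\le\delta:=\min_{k\in S\setminus O}|r_k|.
\end{equation}
Under the majority rule $p>m/2$, the number $\delta$ is itself a separation, because every $p$-element set other than $O$ then contains both a valid and an invalid index.

\section{Plurality Rule Mode Estimator}\label{sec:mode}

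\begin{definition}\label{d:kernel}
A \emph{kernel} is a continuous symmetric function $K$ on $\mathbb R$ that vanishes at infinity and satisfies $0\le K(u)<K(0)=1$ for $u\ne0$. The \emph{basis voting estimator} $\hb_n$ with bandwidth $h>0$ is any measurable maximizer of
\[
F_n(x)=\sum_{k\in S}K\Big(\frac{x-\hb_{k,n}}{h}\Big),\qquad x\in\mathbb R.
\]
\end{definition}

Up to a scaling that leaves the maximizers unchanged, these are the properties of $K$ that the proof in \citet{bv} uses in addition to Lipschitz continuity. The strict peak is indispensable: if every candidate equals $\beta$, then $\beta+hu$ maximizes $F_n$ whenever $u$ maximizes $K$. A maximizer exists because $F_n$ is continuous, positive somewhere, and vanishes at infinity.

\subsection{Consistency}

To see the idea, regard the $k$th summand of $F_n(x)$ as a vote for $x$, of size at most one. The truth receives nearly $p$ votes from the valid candidates alone, so the winner $\hb_n$ receives at least that many. Now set aside one valid candidate $j$. At most $p-1$ of the others can be close to any one point. The winner therefore needs almost the whole vote of $j$, which it can receive only by being close to $\hb_{j,n}$.

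The only error in this count comes from the tails of distant candidates. It disappears if $K$ has compact support or if $h\to0$. At a fixed bandwidth it is also harmless when $K$ has a sharp enough peak, in the following sense.

\begin{definition}\label{d:corner}
For $t>0$, let $\ell(t)\in[0,\infty]$ be the least Lipschitz constant of $K$ on $[t,\infty)$. We call $K$ a \emph{corner kernel} if
\[
c:=\inf_{0<|u|\le1}\frac{1-K(u)}{|u|}>0
\qquad\text{and}\qquad \lim_{t\to\infty}\ell(t)=0.
\]
\end{definition}

The Laplace kernel $e^{-|u|}$ is an example.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:plur} and~\ref{a:cand} hold, and let $\Delta$ be a separation. Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item The kernel $K$ vanishes outside $[-R,R]$, and $h<\Delta/(2R)$ is fixed.
\item The kernel $K$ is arbitrary, and the possibly random bandwidth $h=h_n$ satisfies $h_n\pto0$ and $e_n/h_n\pto0$.
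\item The kernel $K$ is a corner kernel, and $h\le h_0$ is fixed, where $h_0>0$ depends only on $K$, $m$ and $\Delta$ and is given in \eqref{eq:h0}.
\end{enumerate}
Then $(\hb_n-\beta)/h\pto0$. In particular, $\hb_n\pto\beta$.
\end{theorem}

Parts (a) and (c) are the corrected form of the original theorem. Part (a) includes the triangular, Epanechnikov and biweight kernels. Under the majority rule it gives the full range $h<\delta/(2R)$ proposed for such kernels in the original proof. Part (b) includes the Gaussian kernel. For root-$n$ consistent candidates, it applies to any deterministic $h_n\to0$ with $\sqrt n\,h_n\to\infty$.

\subsection{Asymptotic Normality}

Theorem~\ref{t:main}(b) places $\hb_n$ within a vanishing fraction of a bandwidth of the valid candidates. The limit distribution can then be read from the first-order condition. Write
\[
u_k=(\hb_n-\hb_{k,n})/h,\qquad k\in S,
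\]
and define the vector $w$ by $w_k=1/p$ for $k\in O$ and $w_k=0$ otherwise.

\begin{theorem}[\citealp{sf}]\label{t:clt}
Let Assumption~\ref{a:plur} hold, and suppose that $\sqrt n(\hb_{k,n}-\beta-r_k)_{k\in S}\dto N(0,\Sigma)$. Let $K$ be a twice continuously differentiable kernel with $K''(0)<0$, such that $K''(u)\to0$ and $|u|^qK'(u)\to0$ for every $q>0$ as $|u|\to\infty$. Take $h=c_hn^{-\eta}$ with $c_h>0$ and $0<\eta<1/2$. Then:
\begin{enumerate}[(a)]
\item $\sqrt n(\hb_n-\beta)\dto N(0,w^\top\Sigma w)$.
\item The weights $\hat w_k=K''(u_k)/\sum_{l\in S}K''(u_l)$ are defined with probability tending to one, and $\hat w\pto w$. Hence $\hat w^\top\hat\Sigma_n\hat w\pto w^\top\Sigma w$ whenever $\hat\Sigma_n\pto\Sigma$.
\end{enumerate}
\end{theorem}

The Gaussian kernel with $\eta=1/4$ gives Theorem 1 of the revised version of \citet{bv}. The result and the use of the first-order condition are due to \citet{sf}. What we simplify is the preceding step of locating the maximizer.

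\section{Necessity of the Kernel and Bandwidth Conditions}\label{sec:nec}

The original theorem allows every Lipschitz kernel and lets the bandwidth threshold depend on $K$ and $\min_k|r_k|$. We read this minimum over the nonzero ratios, as its proof does, so that it equals $\delta$. Theorem~\ref{t:main} departs from this in three ways. It restricts the kernel when $h$ is fixed, it replaces $\delta$ by $\Delta$, and in part (c) it lets the threshold depend on $m$. The next theorem accounts for all three.

Say that a family of ratios \emph{defeats} $(K,h)$ if it satisfies Assumption~\ref{a:plur} and $\hb_n$ is inconsistent for every choice of candidates satisfying Assumption~\ref{a:cand}. Every family $r_1,\dots,r_m$ occurs in the spatial model: take $X=\sum_{k\le m}\phi_k$, $U=\sum_{k\le m}r_k\phi_k$ and any $d\ge m$.

\begin{theorem}\label{t:nec}
Let $K$ be a Lipschitz kernel.
\begin{enumerate}[(a)]
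\item If $K$ is Gaussian, the ratios $(0,0,1)$ defeat $(K,h)$ for every $h>0$.
\item For all $h,\delta>0$, the ratios $(0,0,\delta,\delta+s,\delta+2s)$ defeat $(K,h)$ when $s>0$ is small enough.
\item If $K$ has unbounded support, then for all $h,\Delta>0$ some family with separation $\Delta$ defeats $(K,h)$.
\item If $K$ has unbounded support and is not a corner kernel, the family in (c) can be chosen with a size $m$ that depends only on $K$.
\end{enumerate}
\end{theorem}

Part (a) makes the observation of \citet{sf} explicit. Parts (a) and (b) correspond to two gaps in the supplementary lemma of \citet{bv} on the mode of a finite family. That argument bounds $K(0)-K(u)$ away from zero for all small $u\ne0$, which continuity forbids. It also treats $\delta$ as a lower bound on the distance between two invalid clusters.

Combining Theorem~\ref{t:main}(a) and (c) with Theorem~\ref{t:nec}(d) gives the following characterization.

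\begin{corollary}\label{c:iff}
For a Lipschitz kernel $K$, the following are equivalent.
\begin{enumerate}[(i)]
\item For all $m$ and $\Delta$ there is $h_0>0$ such that, under Assumptions~\ref{a:plur} and~\ref{a:cand}, $\hb_n$ is consistent for every family of $m$ ratios with separation $\Delta$ and every fixed $h\le h_0$.
\item $K$ has compact support or is a corner kernel.
\end{enumerate}
\end{corollary}

\section{Conclusion and Discussion}\label{sec:disc}

The plurality rule gives the valid candidates a lead of at least one vote, and that one vote is enough to locate the mode. This yields consistency at a fixed bandwidth for every Lipschitz kernel that admits a threshold in the sense of Corollary~\ref{c:iff}, and at a slowly shrinking bandwidth for every kernel.

Since $\Delta$ is unknown, a shrinking bandwidth remains the practical choice, as \citet{sf} point out. Their paper also treats weighted votes and uniqueness of the maximizer, which we have not revisited. As in both earlier papers, the number of candidates and their limits are held fixed as $n$ grows.

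\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Notations}

Recall that $u_k=(\hb_n-\hb_{k,n})/h$. Define the tail of the kernel and the shortfall of the valid votes at $\beta$ by
\[
\bar K(t)=\sup_{|u|\ge t}K(u)\quad(t\in\mathbb R),\qquad
\rho_n=p-\sum_{k\in O}K\Big(\frac{\beta-\hb_{k,n}}{h}\Big).
\]
The function $\bar K$ is nonincreasing and tends to $0$ as $t\to\infty$. The supremum is attained, so $\bar K(t)<1$ for $t>0$.

\section{Supporting Lemma}

\begin{lemma}[Casting vote]\label{l:vote}
Let $\Delta$ be a separation. For every $j\in O$, every $h>0$ and all values of the candidates,
\[
1-K(u_j)\le\rho_n+m\bar K\Big(\frac{\Delta/2-e_n}{h}\Big).
\]
\end{lemma}

\begin{proof}
At most $p-1$ indices $k\ne j$ satisfy $|\hb_n-\beta-r_k|<\Delta/2$, since $p$ of them would form a set other than $O$ whose ratios are pairwise less than $\Delta$ apart. Each of these contributes at most $1$ to $F_n(\hb_n)$. Every other $k\ne j$ has $|\hb_n-\hb_{k,n}|\ge\Delta/2-e_n$. Therefore
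\[
p-\rho_n\le F_n(\beta)\le F_n(\hb_n)\le K(u_j)+(p-1)+m\bar K\Big(\frac{\Delta/2-e_n}{h}\Big).\qedhere
\]
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Fix $j\in O$. In all three cases $e_n/h\pto0$, so $\rho_n\pto0$ by continuity of $K$ at $0$. Since
\begin{equation}\label{eq:tri}
|\hb_n-\beta|/h\le|u_j|+e_n/h,
\end{equation}
it suffices to show that $u_j\pto0$.

\medskip\noindent\textbf{Cases (a) and (b).}
The quantity $(\Delta/2-e_n)/h$ tends in probability to $\Delta/(2h)>R$ in case (a), and to $\infty$ in case (b). In both cases Lemma~\ref{l:vote} gives $K(u_j)\pto1$. For every $t>0$ we have $\bar K(t)<1$, and so
\[
\mathbb P(|u_j|\ge t)\le\mathbb P\{K(u_j)\le\bar K(t)\}\to0.
\]

\medskip\noindent\textbf{Case (c).}
Choose $T\ge1$, depending only on $K$ and $m$, and then $h_0$, so that
\begin{equation}\label{eq:h0}
m\bar K(T)<1-\bar K(1),\qquad m\ell(T)\le c/2,\qquad h_0=\Delta/(4T).
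\end{equation}
With probability tending to one, $e_n\le\Delta/4$ and $\rho_n+m\bar K(T)<1-\bar K(1)$. On this event $(\Delta/2-e_n)/h\ge T$, so Lemma~\ref{l:vote} gives $K(u_j)>\bar K(1)$. Hence $|u_j|<1$ and $|\hb_n-\beta|\le h+e_n\le\Delta/2$.

By \eqref{eq:delta}, each invalid candidate is at least $3\Delta/4$ from $\beta$, and thus at least $\Delta/4\ge Th$ from the segment joining $\beta$ to $\hb_n$. Its summand in $F_n$ changes along this segment by at most $\ell(T)|\hb_n-\beta|/h$. The valid summands total $p-\rho_n$ at $\beta$ and at most $p-c|u_j|$ at $\hb_n$. Using \eqref{eq:tri}, we get
\[
0\le F_n(\hb_n)-F_n(\beta)\le\rho_n-c|u_j|+\frac c2\Big(|u_j|+\frac{e_n}{h}\Big).
\]
Thus $|u_j|\le2\rho_n/c+e_n/h$ on the event, and $u_j\pto0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:clt}}

\begin{proof}
Since $e_n=O_P(n^{-1/2})$, Theorem~\ref{t:main}(b) applies. For valid $k$ it gives $u_k\pto0$. For invalid $k$ it gives $hu_k\pto-r_k\ne0$, so $|u_k|\ge|r_k|n^\eta/(2c_h)$ with probability tending to one. Hence $K''(u_k)$ tends in probability to $K''(0)\ne0$ for valid $k$ and to $0$ for invalid $k$. This proves (b).

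For (a), set $g(u)=K'(u)/u$ for $u\neq0$ and $g(0)=K''(0)$. This function is continuous because $K'(0)=0$. The equation $F_n'(\hb_n)=0$, written in mean-shift form \citep{fh}, is
\[
\sqrt n(\hb_n-\beta)\sum_{k\in S}g(u_k)=\sum_{k\in S}g(u_k)\sqrt n(\hb_{k,n}-\beta).
\]
For valid $k$, $g(u_k)\pto K''(0)$. For invalid $k$, the decay of $K'$ gives $\sqrt n\,g(u_k)\pto0$, while $\hb_{k,n}-\beta=O_P(1)$. Therefore
\[
\sqrt n(\hb_n-\beta)=\frac1p\sum_{k\in O}\sqrt n(\hb_{k,n}-\beta)+o_P(1)\dto N(0,w^\top\Sigma w).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:nec}}

\begin{proof}
Let $L$ be the Lipschitz constant of $K$, and put $G(u)=\sum_kK(u-r_k/h)$. For every $u$,
\[
G(u)-\frac{mLe_n}{h}\le F_n(\beta+hu)\le F_n(\hb_n)\le G(0)+\frac{mL}{h}\big(|\hb_n-\beta|+e_n\big).
\]
Consistency at a fixed $h$ would thus force $G(u)\le G(0)$. Each family below satisfies Assumption~\ref{a:plur}, so it is enough to find $u$ with $G(u)>G(0)$.

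\medskip\noindent\textbf{Part (a).}
Here $G(u)=2K(u)+K(u-1/h)$, so $G'(0)=K'(-1/h)>0$.

\medskip\noindent\textbf{Part (b).}
As $s\downarrow0$,
\[
G(\delta/h)-G(0)\to\{3+2K(\delta/h)\}-\{2+3K(\delta/h)\}=1-K(\delta/h)>0.
\]

\medskip\noindent\textbf{Part (c).}
Choose $s\ge\Delta/h$ with $K(s)>0$, and then $p$ with $(p-1)K(s)>1$. For $t\ge\Delta/h$, take $p$ ratios equal to $0$, $p-1$ equal to $ht$, and $p-1$ equal to $h(t+s)$. This family has separation $\Delta$. As $t\to\infty$,
\[
G(t)-G(0)\to(p-1)\{1+K(s)\}-p>0.
\]

\medskip\noindent\textbf{Part (d).}
Let $a=\liminf_{u\downarrow0}\{1-K(u)\}/u\in[0,L]$. We claim that there is an integer $N\ge1$ with $\ell(t)>2a/N$ for all $t>0$. If $a=0$, take $N=1$, since $\ell(t)=0$ would make $K$ vanish on $[t,\infty)$. If $a>0$, continuity and the strict peak give $c>0$ in Definition~\ref{d:corner}. As $K$ is not a corner kernel, $\ell$ then decreases to a positive limit, and any large $N$ works.

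A Lipschitz function is the integral of its almost everywhere derivative. So there are arbitrarily large $t$ at which $K'(t)$ exists and $|K'(t)|>2a/N$. Because $K'$ is odd, we can choose real numbers $t_1,\dots,t_N$ with $K'(t_i)>2a/N$ such that $0,t_1,\dots,t_N$ are pairwise at least $\Delta/h$ apart.

The $m=N+2$ ratios $(0,0,-ht_1,\dots,-ht_N)$ have separation $\Delta$, and $m$ depends only on $K$. For this family $G(u)=2K(u)+\sum_iK(u+t_i)$, so
\[
\limsup_{u\downarrow0}\frac{G(u)-G(0)}{u}=-2a+\sum_{i=1}^NK'(t_i)>0.\qedhere
\]
\end{proof}

\end{document}
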